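# NEUTRAL LEADERBOARDS THAT ARE CONSISTENT AND CONTINUOUS AT EVERY SCALE ARE GENERALIZED QUANTAL RESPONSE EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantal response equilibrium (QRE) has been proposed as a leaderboard rule between Elo, which ignores cycles, and maximal lotteries, which can jump under small changes in the data. We determine what the alternatives are. Our rules map a complete antisymmetric comparison matrix on at least three models to one lottery or one centered rating vector. They are defined at every scale of the comparisons, as a rule with a freely adjustable temperature is. We classify all such rules that are continuous, neutral, and *consistent*: mixing two data sets with the same output preserves that output. Each is a function of the scores against one common opponent pool. The pool's weights sum to one, may be signed, and solve a monotone or antitone quantal response equation. If the ratings must also be confirmed by any entrant that performs exactly as they predict, only logit QRE remains, with one real inverse temperature. Replacing neutrality by a dominance axiom adds exactly a reference policy, as in Nash learning from human feedback. With four or more models, no faithful rule in the classification satisfies Smith's criterion at any temperature. On bounded margins at a single temperature the classification fails, but one further axiom recovers logit QRE for win rates strictly between 25% and 75%.

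## 1 INTRODUCTION

A preference leaderboard compresses a matrix of pairwise comparisons into one number per model. On a complete, equally weighted matrix, Bradley–Terry (BT) ratings order models by average win rate and so discard cyclic structure (Bradley & Terry, 1952). Maximal lotteries (MaxL) use that structure, but are discontinuous (Fishburn, 1984). Anonymous (2027) proposes logit QRE as a compromise and bounds its sensitivity and its departures from Condorcet consistency and independence of irrelevant alternatives. That work lists two limitations: the rule has a temperature, and it does not recover the Smith set structure. It leaves open whether another smooth rule would do better. We ask: *Which stable leaderboards exist, and what singles out QRE among them?*

Continuity alone permits almost anything. We combine it with the classical consistency axiom of social choice: if two populations of voters produce the same leaderboard, so does their union. With other axioms, consistency characterizes Borda's rule (Young, 1974) and MaxL (Brandl et al., 2016). Both characterizations concern set-valued rules that jump at ties. A continuous, single-valued rule appears to have much more freedom. Any system of estimating equations that is linear in the data gives a consistent rule, provided it has a unique solution.

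We show that most of this freedom disappears when the rule must work at every temperature. The Borsuk–Ulam theorem forces each level set of the rule to contain a large affine subspace. Equal treatment of identical models forces that subspace to be described by margins against a common opponent pool. Different level sets cannot intersect, and this forces the pool to respond monotonically to the scores, or antitonically. An equilibrium therefore arises from axioms that mention neither games nor opponents.

Our contributions are: **(i) A complete classification.** For a fixed set of at least three models, we find all continuous, neutral, consistent rules defined at every scale. No differentiability is assumed (Section 3). **(ii) A characterization of QRE.** Adding one axiom about predictable entrants leaves exactly logit QRE with a real inverse temperature. We also give a version with reference weights, and a restricted version for bounded margins that needs an extra axiom (Section 4). **(iii) Limits shared by the whole class.** With at least four models, one transitive tournament defeats Smith's criterion for every faithful rule in the class, at every temperature (Section 5).

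### 1.1 Related Work

**Consistency in social choice.** Consistency underlies the characterizations of scoring rules (Smith, 1973; Young, 1974; 1975), Kemeny's rule (Young & Levenglick, 1978), and bivariate scoring rules (Lederer, 2024). These rules have finitely many outcomes on each agenda. The closest result for lotteries characterizes MaxL by consistency and composition-consistency (Brandl et al., 2016; Brandl & Brandt, 2026). It applies to full preference profiles, whereas we take the comparison matrix as input. Its second axiom excludes QRE.

**Foundations of equilibrium.** QRE is due to McKelvey & Palfrey (1995). Goeree et al. (2005) impose axioms on its response function. Brandl & Brandt (2019; 2024) use consistency to characterize maximin play and Nash equilibrium. Sandomirskiy et al. (2026) show that an anonymous solution concept for normal-form games refines Nash or logit QRE if it satisfies bracketing and expectation-monotonicity. The latter axiom assumes that actions are ordered by expected payoff against the solution. In our narrower domain, ordering by expected payoff is a conclusion. Our last step, from proportional weights to exponential weights, follows Luce (1959).

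**Game-theoretic and continuous ratings.** Balduzzi et al. (2018) score agents against an equilibrium, and Hirota (2026) studies the instability of such ratings under sampling. Munos et al. (2024) use KL-regularized equilibria for alignment. Soft Condorcet Optimization (SCO) instead minimizes a smoothed Kemeny loss (Lanctot et al., 2025). Camps et al. (2008) construct continuous ratings that satisfy Smith's criterion, without requiring consistency in our sense.

**Convex level sets.** Convexity of level sets is a basic tool in property elicitation (Frongillo & Kash, 2012). Using Borsuk–Ulam to find large fibers of continuous maps is classical; see Landweber et al. (2015). We combine these two ideas.

## 2 PROBLEM SETTING AND BACKGROUND

**Setup.** Let $X$ be a set of $M$ models and $\mathcal A$ the space of real antisymmetric $X\times X$ matrices. The entry $A_{ij}$ is the advantage of $i$ over $j$. Let $V=\{r\in\mathbb R^X:\mathbf 1^\top r=0\}$, with orthogonal projection $\Pi$. Write $x\equiv y$ when $x-y$ is a constant vector, and $\operatorname{osc}(x)=\max_i x_i-\min_i x_i$. The *additive* matrix $\nabla x$ has entries $x_i-x_j$. A *rule* is a map $f:\mathcal A\to V$. This covers centered ratings, and it covers lotteries after subtracting the uniform lottery.

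**Rules at every scale.** Win-rate margins lie in $[-1,1]$, so the domain $\mathcal A$ needs explanation. Consider lottery rules $F_\tau$ on margins, indexed by a temperature $\tau>0$ measured in the units of the margins. This means that $F_{c\tau}(cA)=F_\tau(A)$ whenever both sides are defined. Then $f(A)=F_\tau(\tau A)$, for any sufficiently small $\tau$, defines a single rule on $\mathcal A$, and $F_\tau(A)=f(A/\tau)$. For ratings with $F_{c\tau}(cA)=cF_\tau(A)$, apply this to $F_\tau/\tau$. QRE lotteries and scores are such families. The three axioms below hold for $f$ exactly when they hold for every $F_\tau$. The domain $\mathcal A$ also arises directly when the inputs are logits.

**Desired ranking behavior.** A rule is *admissible* if it satisfies the following.

- *Continuity:* $f$ is continuous.
- *Neutrality:* $f(PAP^\top)=Pf(A)$ for every permutation matrix $P$.
- *Consistency:* if $f(A)=f(B)$, then $f(\lambda A+(1-\lambda)B)=f(A)$ for all $\lambda\in[0,1]$.

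A rule is *faithful* if $f_i(\nabla r)>f_j(\nabla r)$ for at least one $r$ and one pair with $r_i>r_j$. This weak condition excludes constant rules and rules that list the models upside down.

A *strict Condorcet winner* is a model $c$ with $A_{cj}>0$ for all $j\ne c$. *Smith's criterion* says that if every model in a set beats every model outside it, then every model in the set is ranked strictly above every model outside it (Smith, 1973).

**Logit QRE.** For $\beta\in\mathbb R$ and positive weights $w$, let $Q_{\beta,w}(A)$ be the unique $r\in V$ satisfying

$$r\equiv Ap,\qquad p_i=\frac{w_ie^{\beta r_i}}{\sum_j w_je^{\beta r_j}}. \tag{1}$$

Appendix C.1 recalls why it exists. We write $Q_\beta$ when $w$ is constant. For $\beta=1/\tau>0$, it is the centered QRE score of Anonymous (2027). For $\beta=0$, it is the Borda score $A\mathbf 1/M$. Negative $\beta$ gives the mirror rule, which puts more weight on weak opponents.

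## 3 CLASSIFYING THE RULES

We first replace the softmax in equation 1 by a general response function. We then show that this construction produces every admissible rule. Full proofs are in Appendix B.

**Response functions.** A *response function* is a continuous map $q:V\to\{p:\mathbf 1^\top p=1\}$ that commutes with permutations and, for one fixed sign $\varepsilon\in\{\pm1\}$, satisfies

$$\varepsilon\,\langle q(r)-q(r'),\,r-r'\rangle>0\quad\text{whenever }q(r)\ne q(r'). \tag{2}$$

It is *monotone* if $\varepsilon=1$ and *antitone* if $\varepsilon=-1$. Its weights may be negative.

**Proposition 1** (Generalized QRE). *For every response function $q$ and every $A\in\mathcal A$, the equation $r\equiv Aq(r)$ has a unique solution $r_q(A)\in V$. The rule $r_q$ is admissible, and $r_q(\nabla r)=r$ for all $r\in V$.*

The pool $p=q(r_q(A))$ satisfies $p=q(\Pi Ap)$. This is the symmetric QRE equation for the zero-sum game $A$ with response function $q$.

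**Reporting the scores.** A leaderboard can publish a transformation of its scores. A *display map* for $q$ is a continuous map $h:V\to V$ that commutes with permutations and has convex level sets, on each of which $q$ is constant.

**Theorem 1** (Classification of admissible rules). *Let $M\ge3$.*

(i) *A rule $f:\mathcal A\to V$ is admissible if and only if*

$$f=h\circ r_q$$

*for a response function $q$ and a display map $h$ for $q$. Necessarily $h(r)=f(\nabla r)$, and $q$ is unique unless $f$ is constant.*

(ii) *If $f$ is admissible and faithful, and $p=q(r_q(A))$, then $f_i(A)>f_j(A)$ implies $(Ap)_i>(Ap)_j$.*

Borda's rule has uniform $q$. QRE scores have softmax $q$ and identity $h$, while QRE lotteries use the softmax for both. Quadratically regularized MaxL uses the Euclidean projection onto the simplex for both. By Theorem 1, choosing $q$ and $h$ is the entire design problem. In particular, a faithful admissible rule must judge all models against the same opponents.

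## 4 SINGLING OUT LOGIT QRE

Theorem 1 keeps the set of models fixed. We now let $X$ range over the nonempty finite subsets of $\mathbb N$. A *rating system* has one rule for each $X$, and neutrality refers to all bijections between such sets. Proofs are in Appendix C.

**Predictable entrants.** Independence of irrelevant alternatives asks that entrants leave the incumbents undisturbed. We ask this, for rating differences, only of an entrant whose results agree exactly with the current ratings.

- *Predictable entrants:* let $r=f(A)$ and $t\in\mathbb R$. Extend $A$ to $A^+$ by a new model $u$ with $A^+_{iu}=r_i-t$ for all $i\in X$. Then $f(A^+)\equiv(r,t)$.

For logits, these are the results that BT predicts for a model of rating $t$. To treat rules that are not neutral, we use one more axiom.

- *Dominance:* if $A_{ik}\ge A_{jk}$ for all $k\in X$, then $f_i(A)\ge f_j(A)$. The conclusion is strict if any of the inequalities is strict.

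**Theorem 2** (Characterization of QRE). *Consider rating systems defined on all antisymmetric matrices.*

(i) *A system satisfies continuity, neutrality, consistency, and predictable entrants if and only if it equals $Q_\beta$ for some $\beta\in\mathbb R$.*

(ii) *A system satisfies continuity, dominance, consistency, and predictable entrants if and only if it equals $Q_{\beta,w}$ for some $\beta\in\mathbb R$ and some $w:\mathbb N\to(0,\infty)$.*

(iii) *In* (i)*, $\beta>0$ if and only if, for every $A$ with a strict Condorcet winner, that winner is strictly first under $\lambda A$ for all sufficiently large $\lambda$.*

The inverse temperature is thus the only freedom that the axioms in (i) leave, and it cannot depend on the data or on the number of models. For $\beta=1/\tau>0$, the pool in (ii) is the equilibrium of the game with payoff $x^\top Ay-\tau\,\mathrm{KL}(x\|\bar w)+\tau\,\mathrm{KL}(y\|\bar w)$, where $\bar w$ is $w$ normalized on $X$. This is the target of Nash learning from human feedback (Munos et al., 2024). The axioms produce both the KL penalty and the reference policy.

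**A single temperature.** Let $\mathcal B=\{A\in\mathcal A:\max_{ij}|A_{ij}|<1\}$. On this domain, predictable entrants is imposed only when $A^+\in\mathcal B$. The following axiom substitutes for the missing scales.

- *Handicaps:* if $A_{ik}-A_{jk}=c$ for all $k\in X$, then $f_i(A)-f_j(A)=c$.

**Theorem 3** (Bounded margins). *Let a rating system on $\mathcal B$ satisfy continuity, neutrality, consistency, predictable entrants, and handicaps. Then there is $\beta\in\mathbb R$ such that $f(A)=Q_\beta(A)$ for every $A\in\mathcal B$ with $\operatorname{osc}Q_\beta(A)<1$. This includes every $A$ with $\max_{ij}|A_{ij}|<1/2$. Conversely, every $Q_\beta$ satisfies the five axioms.*

## 5 LIMITS OF STABLE RANKING

### 5.1 What can no admissible rule do?

Anonymous (2027) obtains Condorcet consistency only below a temperature that depends on the margins, and leaves Smith structure open. Another response function cannot remove either limitation. Proofs are in Appendix D.

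**Theorem 4** (Impossibility results).

(i) *For $M\ge3$, every faithful admissible rule fails to rank some strict Condorcet winner strictly first.*

(ii) *For $M\ge4$, there is a matrix $S$ with $1\le S_{ij}\le5$ for all $i<j$ such that every faithful admissible rule violates Smith's criterion at $\lambda S$, for every $\lambda>0$.*

For $M=4$, the matrix is

$$S=\begin{pmatrix}0&1&3&1\\-1&0&5&3\\-3&-5&0&1\\-1&-3&-1&0\end{pmatrix}. \tag{3}$$

The margins $S/10$ describe a transitive tournament whose winning rates lie between 55% and 75%. The failure therefore involves neither a majority cycle nor a near tie.

One might try to obtain stability by penalizing a ranking loss. The next observation, in the spirit of Young (1974), shows that this cannot go beyond Borda if it is to work at every scale.

**Proposition 2** (Loss minimization). *Let $M\ge3$, $D\subseteq V$, $\Phi:D\to\mathcal A$, and $R:D\to\mathbb R$. Suppose that $R(x)-\langle A,\Phi(x)\rangle$ has a unique minimizer $f(A)$ for every $A\in\mathcal A$, and that $f$ is neutral. Then $f(A)$ depends only on $A\mathbf 1$.*

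Up to a constant, the SCO loss has the form $-\langle A,\Phi(x)\rangle$. Suppose a permutation-invariant penalty makes its centered minimizer unique for all margins and all positive penalty weights. Then the result is a function of the Borda scores.

### 5.2 Which assumptions are needed?

Appendix D.2 gives examples for the following statements. Theorem 2(i) fails without consistency, and it fails without predictable entrants. Theorem 1 fails on $\mathcal B$: some continuous, neutral, consistent rules there have no admissible extension. The restriction on the spread of the ratings in Theorem 3 cannot be removed.

## 6 CONCLUSION

For rules defined at every scale, continuity, neutrality, and consistency force scores against a common equilibrium pool. Predictable entrants force that pool to be logit. The temperature of QRE is therefore the one choice these axioms leave, and its failure of Smith's criterion is shared by every faithful admissible rule on four or more models. Our results concern single-valued rules on complete comparison matrices. They do not cover set-valued rules, missing comparisons, or ranked ballots, and they do not say which temperature suits a given sample size.

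## A NOTATION AND SUPPORTING RESULTS

Unless stated otherwise, $M\ge3$ and $n=M-1=\dim V$. Write $\alpha_{ij}=e_i-e_j$ and $x\wedge y=xy^\top-yx^\top$. The transposition of $i$ and $j$ is $P_{ij}=I-\alpha_{ij}\alpha_{ij}^\top$. Rows $i$ and $j$ of $A$ are equal exactly when $A\alpha_{ij}=0$, and then $P_{ij}AP_{ij}=A$.

We use the Hodge decomposition $\mathcal A=\mathcal T\oplus\mathcal C$, where $\mathcal T=\nabla V$ and $\mathcal C=\{C\in\mathcal A:C\mathbf 1=0\}$ (Jiang et al., 2011). If $A=\nabla b+C$ with $b\in V$ and $C\in\mathcal C$, then $b=A\mathbf 1/M$, and

$$\Pi Ap=b+Cp\qquad\text{whenever }\mathbf 1^\top p=1. \tag{4}$$

Neither $V$ nor $\mathcal C\cong\Lambda^2V$ has a nonzero proper subspace invariant under all permutations (Fulton & Harris, 1991, Proposition 3.12).

We also use two standard theorems. The *Borsuk–Ulam theorem* says that a continuous map from the $n$-sphere to $\mathbb R^n$ identifies a pair of antipodal points. *Schaefer's theorem* says that a continuous $T:V\to V$ has a fixed point if $\{r:r=tT(r)\text{ for some }t\in[0,1]\}$ is bounded.

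**Lemma 1** (Flat directions). *Let $\mathcal D\subseteq\mathcal A$ be convex and $f:\mathcal D\to V$ continuous and consistent. Suppose $\mathcal D$ contains the closed ball of radius $\rho$ about $A$. Then every $(n+1)$-dimensional subspace of $\mathcal A$ contains an $E$ of norm $\rho$ such that $f$ is constant on $[A-E,A+E]$.*

*Proof.* Apply Borsuk–Ulam to $E\mapsto f(A+E)$ on the sphere of radius $\rho$ in the subspace. This gives $f(A+E)=f(A-E)$. Consistency makes $f$ constant on the segment. □

**Lemma 2** (One common pool). *Let $\Lambda:\mathcal C\to V$ be linear. Suppose that, for all $i\ne j$, $C\alpha_{ij}=0$ implies $\langle\alpha_{ij},\Lambda C\rangle=0$. Then there is a unique $p$ with $\mathbf 1^\top p=1$ and $\Lambda C=Cp$ for all $C\in\mathcal C$.*

*Proof.* Label the models $1,\dots,M$. The vectors $v_i=\alpha_{iM}$, $i\le n$, form a basis of $V$. The coordinates $c_{ik}=v_i^\top Cv_k$ identify $\mathcal C$ with the antisymmetric $n\times n$ arrays. Put $\ell_i(C)=\langle v_i,\Lambda C\rangle$. The hypothesis for $\alpha_{iM}$ says that $\ell_i$ vanishes when row $i$ of $c$ does. Hence $\ell_i=\sum_{k\ne i}\zeta_{ik}c_{ik}$ for some numbers $\zeta_{ik}$.

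For distinct $i,j,k\le n$, take $c_{ik}=c_{jk}=1$ and $c_{ki}=c_{kj}=-1$, with all other entries zero. Rows $i$ and $j$ agree, so $C\alpha_{ij}=0$, and the hypothesis gives $\zeta_{ik}=\zeta_{jk}$. Thus $\zeta_{ik}=\zeta_k$ does not depend on $i\ne k$.

Set $z=\sum_k\zeta_kv_k$. Then $\ell_i(C)=\langle v_i,Cz\rangle$ for all $i$, so $\Lambda C=Cz$. Take $p=z+\mathbf 1/M$. For uniqueness, let $d\in V$ be nonzero. Since $n\ge2$, there is a nonzero $y\in V$ orthogonal to $d$, and $y\wedge d\in\mathcal C$ does not annihilate $d$. □

The next argument is the familiar cycle cancellation of Young (1974) and Brandl et al. (2016).

**Lemma 3** (Pure cycles). *Every neutral, consistent rule on $\mathcal A$ vanishes on $\mathcal C$.*

*Proof.* Let $Z=\sum_i e_i\wedge e_{i+1}\in\mathcal C$, with indices modulo $M$. The cyclic shift fixes $tZ$, so $f(tZ)=0$ for all real $t$. The set $f^{-1}(0)$ is convex and permutation invariant. It therefore contains the span of the relabelings of $Z$, which is $\mathcal C$ by irreducibility. □

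## B CLASSIFICATION: PROOFS

### B.1 Proof of Proposition 1

Write $A=\nabla b+C$ and $z(r)=q(r)-\mathbf 1/M$. By equation 4, we must solve $r=b+Cz(r)$.

**Step 1 (uniqueness).** Two solutions satisfy $r-r'=C(z(r)-z(r'))$. Antisymmetry gives $\langle z(r)-z(r'),r-r'\rangle=0$. By equation 2, $z(r)=z(r')$, and hence $r=r'$.

**Step 2 (existence).** Write $z=z(r)$. Equation 2 with $r'=P_{ij}r$ gives $\varepsilon(z_i-z_j)(r_i-r_j)\ge0$. Also, $r_i=r_j$ implies $z_i=z_j$. The largest and smallest entries of $r$ thus occur at extreme entries of $z$. For $x,y\in V$ we have $\langle x,y\rangle=\frac1M\sum_{i<j}(x_i-x_j)(y_i-y_j)$. Therefore

$$|\langle z,r\rangle|\ge\tfrac1M\operatorname{osc}(z)\operatorname{osc}(r),\qquad |\langle z,b\rangle|\le M\operatorname{osc}(z)\operatorname{osc}(b).$$

Suppose $r=t(b+Cz)$ with $t\in[0,1]$. Then $\langle z,r\rangle=t\langle z,b\rangle$. If $z\ne0$, it follows that $\operatorname{osc}(r)\le M^2\operatorname{osc}(b)$. If $z=0$, then $r=tb$ and the same bound holds. Schaefer's theorem gives a solution.

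**Step 3 (the axioms).** If $A_k\to A$, the solutions are bounded by Step 2, and each of their limit points solves the equation for $A$. Uniqueness gives continuity. It also gives neutrality, and it gives consistency because the equation is affine in $A$ for fixed $r$. When $C=0$, the solution is $b$. □

### B.2 Proof of Theorem 1

**Sufficiency.** The rule $h\circ r_q$ is continuous and neutral. Let $N$ be a level set of $h$, on which $q$ equals $p$. By Proposition 1, $r_q(A)\in N$ if and only if $\Pi Ap\in N$. This condition defines a convex set of matrices.

**Necessity.** For a constant rule, take $q$ uniform and $h=0$. Now let $f$ be admissible and nonconstant. For $r\in V$, define

$$h(r)=f(\nabla r),\qquad K_r=f^{-1}(h(r)),\qquad N_r=h^{-1}(h(r)).$$

The map $h$ is continuous, commutes with permutations, and has convex level sets. Let $L_r=\{E:K_r+\mathbb RE\subseteq K_r\}$. Since $K_r$ is closed and convex, this subspace contains the direction of every line contained in $K_r$.

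**Step 1 ($L_r$ has codimension at most $n$).** Otherwise some $(n+1)$-dimensional subspace meets $L_r$ only at zero. Apply Lemma 1 in that subspace at $\nabla r$, and let $\rho\to\infty$. A limit point $E$ of the resulting unit directions satisfies $\nabla r+\mathbb RE\subseteq K_r$. Thus $E\in L_r$, a contradiction.

**Step 2 ($L_r\cap\mathcal T=\{0\}$).** Suppose $\nabla v\in L_r$ with $0\ne v\in V$. Whenever $v_i\ne v_j$, some vector $r+tv$ has equal $i$th and $j$th entries, so neutrality gives $h_i(r)=h_j(r)$. These pairs form a connected graph on $X$. Hence $h(r)=0$ and $K_r=f^{-1}(0)$.

It follows that $L_r$ is permutation invariant, so it contains $\mathcal T$ by irreducibility. By Lemma 3, $K_r$ contains $\mathcal C$. Then $K_r=\mathcal A$, contrary to assumption.

By Steps 1 and 2, $L_r$ is a complement of $\mathcal T$. There is thus a unique linear map $\Lambda_r:\mathcal C\to V$ such that

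$$L_r=\{C-\nabla\Lambda_rC:C\in\mathcal C\},\qquad K_r=\{\nabla b+C:b+\Lambda_rC\in N_r\}. \tag{5}$$

**Step 3 (identify the pool).** We verify the hypothesis of Lemma 2. Let $C\in\mathcal C$ satisfy $C\alpha_{ij}=0$.

Suppose first that $h_i(r)\ne h_j(r)$. Each matrix

$$B_t=\nabla(r-t\Lambda_rC)+tC \tag{6}$$

lies in $K_r$. Its rows $i$ and $j$ differ by the constant $\langle\alpha_{ij},r-t\Lambda_rC\rangle$. If $\langle\alpha_{ij},\Lambda_rC\rangle\ne0$, some $t$ makes these rows equal. Neutrality would then give $h_i(r)=h_j(r)$, a contradiction.

Suppose instead that $h_i(r)=h_j(r)$. Then $K_r$ and $L_r$ are invariant under $P_{ij}$. This transposition fixes $C$, so $C-\nabla(P_{ij}\Lambda_rC)\in L_r$. By equation 5, $P_{ij}\Lambda_rC=\Lambda_rC$, which is the required conclusion.

Lemma 2 now gives a unique $q(r)$, with entries summing to one, such that $\Lambda_rC=Cq(r)$. By equations 4 and 5,

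$$L_r=\{E:Eq(r)\equiv0\},\qquad K_r=\{A:\Pi Aq(r)\in N_r\}. \tag{7}$$

The set $K_r$ determines $q(r)$. Hence $q$ is constant on level sets of $h$ and commutes with permutations.

**Step 4 (continuity of the pool).** Let $r_k\to r$, fix a nonzero $C\in\mathcal C$, and put $D_k=C-\nabla\Lambda_{r_k}C$. Consider any subsequence along which $D_k/\|D_k\|$ converges, with limit $E$. Continuity of $f$ gives $f(\nabla r+tE)=h(r)$ for all $t$, so $E\in L_r$.

By Step 2, $E$ has a nonzero component in $\mathcal C$. Therefore $\|D_k\|$ has a finite positive limit along the subsequence. So $D_k$ converges to an element of $L_r$ with cyclic component $C$, which must be $C-\nabla\Lambda_rC$. Every subsequence has a further subsequence of this kind. Thus $\Lambda_r$ and $q(r)$ are continuous in $r$.

**Step 5 (distinct level sets are disjoint).** Let $d=q(r)-q(r')\ne0$. We claim that $\langle d,r-r'\rangle\ne0$. Otherwise, $C=(r-r')\wedge d/\|d\|^2$ lies in $\mathcal C$ and satisfies $Cd=r-r'$. The matrix $A=\nabla(r-Cq(r))+C$ then has

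$$\Pi Aq(r)=r,\qquad \Pi Aq(r')=r-Cd=r'.$$

By equation 7, $A\in K_r\cap K_{r'}$. Hence $K_r=K_{r'}$ and $d=0$, a contradiction.

**Step 6 (the sign is global).** Equation 2 is vacuous if $q$ is constant, so assume it is not. Put $\phi(x,y)=\langle q(y)-q(x),y-x\rangle$ and fix $x$. For each $y$ with $q(y)\ne q(x)$, consider the hyperplane through $y$ given by

$$H_y=\{v\in V:\langle q(y)-q(x),\,y-v\rangle=0\}.$$

By Step 5 applied to $y$ and $v$, no $v\in H_y$ has $q(v)=q(x)$. By Step 5 again, $\phi(x,\cdot)$ does not vanish on $H_y$. It therefore has constant sign there.

The vectors $q(y)-q(x)$ span the same space as all differences of values of $q$. That space is nonzero and permutation invariant, so it is $V$. As $n\ge2$, the hyperplanes $H_y$ are not all parallel. Any two of them therefore meet each other or both meet a third. Thus $\phi(x,y)$ has one sign $\varepsilon(x)$ for all $y$ with $q(y)\ne q(x)$.

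Since $\phi$ is symmetric, $\varepsilon(x)=\varepsilon(y)$ whenever $q(x)\ne q(y)$. If $q(x)=q(y)$, compare both points with a third at which $q$ differs. The sign is constant, which proves equation 2.

**Step 7 (every matrix is covered).** We have shown that $q$ is a response function and $h$ is a display map for it. Given $A$, let $r=r_q(A)$. Then $\Pi Aq(r)=r\in N_r$, so $A\in K_r$ and $f(A)=h(r_q(A))$.

In any other representation $f=\tilde h\circ r_{\tilde q}$, evaluating at $\nabla r$ gives $\tilde h=h$. The sufficiency argument shows that $L_r$ contains $\{E:E\tilde q(r)\equiv0\}$. Hence $\Lambda_rC=C\tilde q(r)$ for all $C$, and $\tilde q=q$. This proves (i).

**Step 8 (the display map preserves order).** Fix $\alpha=\alpha_{ij}$ and put $\psi(r)=\langle\alpha,h(r)\rangle$. Let $v\in V$ be orthogonal to $\alpha$. If $\psi(v+t\alpha)=0$, neutrality gives $h(v-t\alpha)=h(v+t\alpha)$, so $h$ is constant between these two points. Consequently, if $\psi(v+t\alpha)\ne0$ for some $t>0$, then $\psi(v+t'\alpha)$ is nonzero and has the same sign for all $t'\ge t$.

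Take two such points, with base points $v_0$ and $v_1$. For all large $T$, $\psi$ does not vanish on the segment $[v_0,v_1]+T\alpha$. Otherwise, compactness and continuity would make $h$ constant on a whole line $v+\mathbb R\alpha$, contradicting Step 2. The two points therefore have the same sign.

So $\psi$ takes at most one nonzero sign on $\{r_i>r_j\}$, and it vanishes on $\{r_i=r_j\}$. By neutrality, the sign is the same for all pairs. Faithfulness makes it positive. Hence $r_i\le r_j$ implies $h_i(r)\le h_j(r)$. Since $r_q(A)\equiv Ap$, this proves (ii). □

## C CHARACTERIZATIONS OF QRE: PROOFS

### C.1 Logit QRE satisfies the axioms

The existence and uniqueness argument is standard; see Anonymous (2027, Appendix C.1). Brouwer's theorem on the simplex gives a solution of equation 1. For two solutions,

$$\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)=\beta\,(p-p')^\top A(p-p')=0,$$

so they coincide. Continuity and consistency follow as in Appendix B.1, and so does neutrality for constant $w$. Dominance and handicaps hold because $r\equiv Ap$ for a strictly positive lottery $p$.

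For predictable entrants, write $r=Ap+c\mathbf 1$. Antisymmetry gives $c=p^\top r$. The logit pool for the ratings $(r,t)$ has the form $p^+=((1-\mu)p,\mu)$. Direct calculation gives

$$(A^+p^+)_i=r_i-(1-\mu)c-\mu t,\qquad (A^+p^+)_u=t-(1-\mu)c-\mu t.$$

Thus $A^+p^+\equiv(r,t)$, as required.

### C.2 Calibrated rules

Let $\mathcal D$ be $\mathcal A$ or $\mathcal B$. Call a rule on $\mathcal D$ *calibrated* if $f(\nabla r)\equiv r$ whenever $\nabla r\in\mathcal D$. Predictable entrants implies calibration: start with one model and add the others one at a time. The next lemma does not use neutrality.

**Lemma 4** (Level sets of calibrated rules). *Let $f:\mathcal D\to V$ be continuous, consistent, and calibrated. If $\mathcal D=\mathcal A$, assume that models with equal rows receive equal ratings. If $\mathcal D=\mathcal B$, assume handicaps. Then, for each $r\in V$ with $\nabla r\in\mathcal D$, there is a unique $q(r)$ with $\mathbf 1^\top q(r)=1$ and*

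$$f^{-1}(r)=\{A\in\mathcal D:Aq(r)\equiv r\}.$$

*The map $q$ is continuous.*

*Proof.* **Step 1 (the level set is an affine slice).** Put $K=f^{-1}(r)$. For $B\in K$, let

$$F(B)=\{E:B\pm\delta E\in K\text{ for some }\delta>0\}.$$

Convexity makes this a subspace, and Lemma 1 bounds its codimension by $n$. By calibration, $L=F(\nabla r)$ meets $\mathcal T$ only at zero. Hence $L=\{C-\nabla\Lambda_rC:C\in\mathcal C\}$ for a linear map $\Lambda_r$.

Write any $B\in K$ as $\nabla r+E+\nabla v$, with $E\in L$ and $v\in V$. For small $\delta>0$, a convex combination of $B$ and $\nabla r-\delta E$ shows that $\nabla(r+\frac{\delta}{1+\delta}v)\in K$. Calibration gives $v=0$. Thus $K\subseteq\nabla r+L$.

It follows that $F(B)\subseteq L$, and equality holds by dimension. So $K$ is relatively open in the convex set $\mathcal D\cap(\nabla r+L)$. It is also relatively closed, and therefore equals that set.

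**Step 2 (identify the pool).** The argument of Appendix B.2, Step 4, restricted to small $|t|$, shows that $\Lambda_r$ is continuous in $r$. Let $C\alpha_{ij}=0$ and consider the matrices $B_t$ of equation 6.

On $\mathcal B$, handicaps applied to $B_t$ for small $t$ gives $\langle\alpha_{ij},\Lambda_rC\rangle=0$. On $\mathcal A$, the same identity holds when $r_i\ne r_j$, since otherwise some $B_t$ would have two equal rows with different ratings. It extends to $r_i=r_j$ by continuity. Lemma 2 and equation 4 complete the proof. □

### C.3 Proof of Theorems 2 and 3

Appendix C.1 proves the converse statements. Assume the axioms of Theorem 2(i), Theorem 2(ii), or Theorem 3. Every matrix on at most two models is additive, so calibration settles those cases.

For $|X|\ge3$, Lemma 4 applies and gives a map $q_X$. Extend it to uncentered ratings by $q_X(r)=q_X(\Pi r)$. In the setting of Theorem 3, all rating vectors below have $\operatorname{osc}<1$.

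**Step 1 (pools restrict proportionally).** Let $Y=X\cup\{u\}$, $p=q_X(r)$, and $p^+=q_Y(r,t)$. Take a small antisymmetric $E$ on $X$ with $Ep=0$, and let $E^+$ be $E$ padded with zeros. By Lemma 4, $f(\nabla r+E)\equiv r$. Predictable entrants gives $f(\nabla(r,t)+E^+)\equiv(r,t)$. By Lemma 4 again, $E^+p^+\equiv0$. The coordinate of $E^+p^+$ at $u$ is zero, so $E(p^+|_X)=0$.

Apply this to $E=x\wedge y$ for small independent vectors $x,y$ orthogonal to $p$. Since $\dim p^\perp\ge2$, it follows that $p^+|_X$ is orthogonal to all of $p^\perp$. Thus $p^+|_X$ is a multiple of $p$. By induction,

$$q_Y(r)|_X\in\mathbb R\,q_X(r|_X)\qquad\text{whenever }X\subseteq Y,\ |X|\ge3. \tag{8}$$

**Step 2 (the weights are positive).** By equation 8, it suffices to extend $(X,r)$ to a set $Y$ whose pool is positive on $X$.

*Under neutrality,* the pool at equal ratings is uniform. By continuity, there is $\delta>0$ such that every three-model pool with $\operatorname{osc}(r)<\delta$ is positive. Add models with intermediate ratings until consecutive ratings differ by less than $\delta/2$. By equation 8, the entries of $q_Y$ on any three consecutive models are all positive, all negative, or all zero. These triples overlap and the entries sum to one, so all entries are positive.

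*Under dominance,* add two models $i,j$ with equal ratings. Write $r$ for the extended ratings and $p=q_Y(r)$. For $k\in X$, consider

$$A=\nabla(r-p_ke_i+p_ie_k)+e_i\wedge e_k.$$

Then $Ap\equiv r$, so $f_i(A)=f_j(A)$. Row $i$ minus row $j$ of $A$ is $e_k-p_k\mathbf 1$. If $p_k\le0$, this vector is nonnegative and nonzero, contradicting dominance. Hence $p_k>0$.

**Step 3 (the weights are exponential).** The ratio $q_X(r)_i/q_X(r)_j$ depends only on $i$, $j$, and $r_i-r_j$. To see this, take two configurations with the same difference and add to both the same new model $l$, with the rating of $i$. By equation 8 and positivity, both ratios equal the ratio on $\{i,j,l\}$.

Write the logarithm of this ratio as $\varphi_{ij}(r_i-r_j)$. These functions are continuous, and for distinct $i,j,k$,

$$\varphi_{ij}(a)+\varphi_{jk}(b)=\varphi_{ik}(a+b).$$

In Theorem 3 this holds for $a,b,a+b\in(-1,1)$. The functions $\varphi_{ij}-\varphi_{ij}(0)$ satisfy the same equation. Setting $a=0$ or $b=0$ shows that they all coincide. Their common value is continuous and additive on its domain, so it is $a\mapsto\beta a$ for some real $\beta$.

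The equation at $a=b=0$ gives $\varphi_{ij}(0)=\log(w_i/w_j)$, with $w_1=1$ and $w_i=e^{\varphi_{i1}(0)}$ for $i\ne1$. Therefore $q_X(r)_i\propto w_ie^{\beta r_i}$. Under neutrality, $w$ is constant.

**Step 4 (identify the rule).** Let $A\in\mathcal D$ and $r=Q_{\beta,w}(A)$. If $\nabla r\in\mathcal D$, Lemma 4 gives $f(A)=r$. This condition always holds on $\mathcal A$, which proves Theorem 2(i) and (ii). On $\mathcal B$ it says that $\operatorname{osc}(r)<1$. Since $\operatorname{osc}(Ap)\le2\max_{ij}|A_{ij}|$ for a lottery $p$, Theorem 3 follows.

**Step 5 (the sign of $\beta$).** We have $Q_\beta(\lambda A)=\lambda Q_{\lambda\beta}(A)$. Let $p$ be the pool of $Q_{\lambda\beta}(A)$ and $s=Ap$.

For $\beta>0$, we follow Anonymous (2027, Theorem 2(i)). Since $p^\top s=0$,

$$\lambda\beta s_i=\log p_i-\sum_kp_k\log p_k\le\log M.$$

If $c$ beats every rival by at least $g>0$, then $g(1-p_c)\le s_c\le\log M/(\lambda\beta)$. Hence $s\to Ae_c$ as $\lambda\to\infty$, and $c$ is strictly first in $Ae_c$.

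For $\beta\le0$, take three models with $A_{12}=A_{13}=1$ and $A_{23}=4$. Then

$$s=(p_2+p_3,\ -p_1+4p_3,\ -p_1-4p_2).$$

The third score is the smallest, so $p_3\ge1/3$. Thus $s_1-s_2=1-4p_3<0$ for every $\lambda>0$, although model 1 is a strict Condorcet winner. This proves Theorem 2(iii). □

## D LIMITS AND EXAMPLES

### D.1 Proofs of Theorem 4 and Proposition 2

*Proof of Theorem 4.* (i) Let $A_{1j}=1$ for $j\ge2$ and $A_{2j}=4$ for $j\ge3$, with all other entries above the diagonal zero. Model 1 is a strict Condorcet winner. Write $A=\nabla b+C$. Then $b_2>b_1$, because $4(M-2)-1>M-1$.

As $\lambda\downarrow0$, we have $r_q(\lambda A)\to0$. Since $q(0)$ is uniform,

$$r_q(\lambda A)/\lambda=b+Cq(r_q(\lambda A))\longrightarrow b.$$

Theorem 1(ii) gives $f_1(\lambda A)\le f_2(\lambda A)$ for small $\lambda$.

(ii) Extend the matrix in equation 3 by $S_{2j}=2$ for $j\ge5$, with all other new entries above the diagonal equal to 1. For $y=e_1-e_2+e_3-e_4$, checking each column gives $y^\top S=-\mathbf 1^\top$. Every $p$ with $\mathbf 1^\top p=1$ therefore gives scores $s=\lambda Sp$ with

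$$(s_1-s_2)+(s_3-s_4)=-\lambda<0.$$

Smith's criterion for the sets $\{1\}$ and $\{1,2,3\}$ requires $f_1>f_2$ and $f_3>f_4$. By Theorem 1(ii), both differences above would then be positive, a contradiction. □

*Proof of Proposition 2.* A common minimizer for $A$ and $B$ also minimizes the objective for each of their mixtures. Hence $f$ is consistent. By Lemma 3, $0$ is the minimizer for every $C\in\mathcal C$. Thus

$$\langle C,\Phi(x)-\Phi(0)\rangle\le R(x)-R(0)\qquad\text{for all }C\in\mathcal C,\ x\in D.$$

A linear function that is bounded above is zero. Adding $C\in\mathcal C$ to $A$ therefore changes the objective by a constant and leaves its minimizer unchanged. □

### D.2 Examples for Section 5.2

**Without predictable entrants.** The response function $q(r)=\mathbf 1/M+r$ gives an admissible rule $r_q$. It differs from every $Q_\beta$, by the uniqueness in Theorem 1.

**Without consistency.** Let $f(A)$ minimize $\sum_{i<j}(A_{ij}-r_i+r_j)^4$ over $V$. The objective is strictly convex and coercive, so $f$ is well defined, continuous, and neutral. A predictable entrant adds only terms that vanish at $(r,t)$, so that axiom holds.

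Take $M=4$ with $A_{12}=2$, $A_{23}=A_{31}=A_{24}=A_{41}=1$, and $A_{34}=0$. Then $A\in\mathcal C$, so every $Q_\beta$ vanishes at $A$. But $\sum_jA_{1j}^3=6$, so $f(A)\ne0$.

**Without every scale.** For $M=4$ and $A\in\mathcal B$, let $f(A)$ solve

$$r_i=\tfrac1{10}\sum_jA_{ij}\cos(r_i-r_j).$$

The right side lies in $V$ and is a contraction in the maximum norm. The rule is thus well defined, continuous, neutral, and consistent.

Take $r=(a,-a,a,-a)$ with $a>0$ small, and put $c=\cos2a\in(0,1)$. The level set of $r$ is a nonempty slice of $\mathcal B$ with the three-dimensional direction space

$$W=\Big\{E:\sum_jE_{ij}\cos(r_i-r_j)=0\text{ for all }i\Big\}.$$

If $f$ had an admissible extension, equation 7 and a dimension count would give $W=\{E:Ep=0\}$ for some $p$ with $\mathbf 1^\top p=1$. The triangle with $E_{13}=c$ and $E_{32}=E_{21}=1$ belongs to $W$, and it forces $p_2=cp_1=cp_3$. The other three triangles likewise give $p_k=cp_l$ whenever $k$ and $l$ have opposite parity. Hence $p=0$, a contradiction.

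**Large spreads in Theorem 3.** On $\mathcal B$, define $f(A)$ by

$$r\equiv A\operatorname{softmax}(\beta(r)r),\qquad \beta(r)=\tfrac1{10}\max\{\operatorname{osc}(r)-1,0\}.$$

We have $\|\operatorname{softmax}x-\operatorname{softmax}y\|_1\le\operatorname{osc}(x-y)$. The centered right side is therefore a contraction of $\{r\in V:\operatorname{osc}(r)\le2\}$, with factor at most $2(\frac1{10}+\frac2{10})<1$ in the norm $\operatorname{osc}$. So $f$ is well defined and satisfies continuity, neutrality, consistency, and handicaps.

A predictable entrant within $\mathcal B$ has $|r_i-t|<1$ for all $i$, so it leaves $\beta(r)$ unchanged. The calculation in Appendix C.1 then gives the fifth axiom.

This system equals $Q_0$ whenever $\operatorname{osc}Q_0(A)\le1$. It differs from $Q_0$ at each $A=\nabla b+C\in\mathcal B$ with $\operatorname{osc}(b)>1$ and $C\operatorname{softmax}(\beta(b)b)\ne0$. The three-model tournament with $A_{12}=A_{13}=A_{23}=0.9$ is such a matrix.
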